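# A MODIFIED NEWTON METHOD WITH NEARLY LINEAR COST PER DIGIT FOR THE QUADRATIC VECTOR EQUATION OF MARKOVIAN BINARY TREES

Claude

*Autonomous unpublished manuscript*

Let the extinction equation of a Markovian binary tree have rational coefficients and length $L$ bits, and let $m$ count its unknowns and nonzero terms. If the smallest survival probability $\sigma$ is positive, we compute all survival probabilities with relative error $\varepsilon$ at cost $\tilde O(L+m\log\frac1{\sigma\varepsilon})$. With no assumption on criticality or irreducibility, we decide which phases die out surely and compute $k$ digits of the minimal solution at cost $\tilde O(m(L+k))$. The cost counts bit operations and the total size of the calls to a solver for polynomially conditioned diagonally dominant systems with short entries. Such systems are known to be solvable in a nearly linear expected number of arithmetic operations.

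## 1. Introduction

The extinction probabilities of a Markovian binary tree (MBT) with $n$ phases form the minimal nonnegative solution $x^*$ of
$$x=a+b(x,x),\qquad b(x,y)_i=\sum_{j,k}B_{ijk}x_jy_k, \tag{1}$$
where $a,B\ge0$ and $a+b(e,e)=e=(1,\dots,1)^T$. We treat the more general equation
$$x=P(x):=a+Ax+b(x,x),\qquad a,A,B\ge0,\qquad g:=e-P(e)\ge0. \tag{2}$$
By repeated squaring, every multitype branching process with finitely many offspring rules takes this form, with a linear increase in size [7]. The mean matrix is $R=A+b(e,\cdot)+b(\cdot,e)$, and $s^*=e-x^*$ is the vector of survival probabilities. The coefficients are rational, $m$ is $n$ plus the number of nonzero entries of $A$ and $B$, and $L\ge m$ is the length of the input in bits.

Equation (1) has been solved by functional iterations [2], Newton's method [3] and the Perron iteration [4]. The modified Newton methods of [1, 5] save linear algebra by using each Jacobian several times. Esparza, Kiefer and Luttenberger [6] showed that Newton's method can need exponentially many steps. Etessami, Stewart and Yannakakis [7] obtained a polynomial algorithm. They first remove the phases with $x_i^*\in\{0,1\}$ (see also [8]), after which $O(L+k)$ Newton steps with $O(L+k)$-bit numbers give $k$ digits. With dense matrix multiplication of exponent $\omega$, this is about $n^\omega(L+k)^2$ bit operations.

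Here we ask how far the saving sought in [1] can go. Our measure of cost is the following, where $U$ is proportional to $L$ plus the number of digits used.

**Definition 1.** For nonnegative weights $c$ on a directed graph, put $(\Delta_ch)_i=\sum_jc_{ij}(h_i-h_j)$. A *standard system* is $(I+\Delta_c)h=r$ or $(I+\Delta_c)^Th=r$, where $c$ and $r$ consist of fixed-point numbers of $O(\log U)$ bits and $h$ is required with error $U^{-O(1)}$. Its size is the number of vertices and edges. The *cost* of an algorithm is its number of bit operations, with random access, plus the total size of the standard systems that it passes to a solver.

Since $\|(I+\Delta_c)^{-1}\|_\infty\le1$, standard systems are polynomially conditioned. Longer data of magnitude $U^{O(1)}$ may therefore be rounded first, and an answer can be checked from its residual.

By [9, 10], a strictly row or column diagonally dominant system with $\mu$ nonzero entries and condition number $K$ can be solved to accuracy $\varepsilon$, with high probability, in $\mu\log^{O(1)}(\mu K/\varepsilon)$ arithmetic operations. So cost equals expected running time up to logarithmic factors, which $\tilde O$ hides, provided that arithmetic inside this solver is counted at unit cost. All other work is deterministic and is counted in bits.

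We prove three bounds.

- For every equation (2) and $\delta=2^{-N}$, the minimal solution of $(1+\delta)x=P(x)$ is found to $N$ digits at cost $\tilde O(L+mN)$ (Theorem 2). Up to logarithms, this is the cost of **one evaluation** of $P$ to $N$ digits.
- For (1) with $\sigma=\min_is_i^*>0$, relative error $\varepsilon$ in $s^*$ costs $\tilde O(L+m\log\frac1{\sigma\varepsilon})$ (Theorem 3). This covers all supercritical MBTs with irreducible $R$.
- For every equation (2), $k$ digits of $x^*$ and the exact set $\{i:x_i^*=1\}$ cost $\tilde O(m(L+k))$ (Theorem 4).

The main difficulty is to make the dependence on $N$ linear. The Jacobians can have condition number $2^{\Theta(N)}$, so a direct use of [10], or of the $M$-matrix solver in [11], gives a higher power of $N$. Even writing down $\Theta(N)$ iterates takes $nN^2$ bits. For recent bit complexity bounds in the linear case, see [12].

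Several ingredients are borrowed. The use of $e-x^*$ as a scaling vector comes from [7], and following a decreasing diagonal shift while updating a scaling comes from [9, 11]. Aggregation of strongly coupled states goes back to [14], and maximum-weight bases for badly scaled systems to [15]. Our recursion on the precision imitates the fast Euclidean algorithm [16].

Section 2 shows that the Jacobian is always well conditioned in suitable norms. Section 3 gives the method and its cost, and Section 4 contains two examples.

## 2. Theoretical analysis of the solution

Products, quotients and logarithms of vectors are componentwise. For $\delta\ge0$ let $x(\delta)$ be the minimal nonnegative solution of $(1+\delta)x=P(x)$. Functional iteration shows that $x(\delta)\le e/(1+\delta)$, and that $x(\delta)$ is a power series in $1/(1+\delta)$ with nonnegative coefficients. Hence $s(\delta)=e-x(\delta)$ is positive and analytic for $\delta>0$, and it decreases to $s^*$ as $\delta\downarrow0$. It solves
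$$F(s,\delta):=s-g-Rs+b(s,s)-\delta(e-s)=0. \tag{3}$$
At $s=s(\delta)$ the Jacobian $M=(1+\delta)I-P'(x(\delta))$ satisfies
$$Ms=g+\delta e+b(s,s). \tag{4}$$
So $M$ is a nonsingular $M$-matrix for $\delta>0$.

For any positive vector $s$ put
$$\alpha_{ij}=\frac{R_{ij}s_j}{s_i},\qquad \beta_{ijk}=\frac{B_{ijk}s_js_k}{s_i},\qquad \gamma_i=\frac{g_i+\delta}{s_i},\qquad r(s,\delta)=\frac{F(s,\delta)}s .$$
Expanding (3) gives, for $v=e+y$,
$$\begin{aligned}\frac{F_i(sv,\delta')}{s_i}={}&r_i(s,\delta)v_i+\sum_j\alpha_{ij}(y_i-y_j)+\sum_{j,k}\beta_{ijk}(y_j+y_k-y_i+y_jy_k)\\&+\gamma_iy_i+(\delta-\delta')(1/s_i-v_i).\end{aligned} \tag{5}$$

Now take $s=s(\delta)$ with $\delta>0$, and set $S=\operatorname{diag}s$, $H=S^{-1}MS$ and $G=H^{-1}\ge0$. Then
$$(Hz)_i=\sum_{j\ne i}w_{ij}(z_i-z_j)+\kappa_iz_i, \tag{6}$$
where
$$w_{ij}=\alpha_{ij}-\sum_k(\beta_{ijk}+\beta_{ikj})\ge0,\qquad \kappa_i=\gamma_i+\sum_{j,k}\beta_{ijk}>0.$$

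**Lemma 1.** *We have $G\kappa=e$, $G_{ii}\kappa_i\le1$ and $G_{ji}\le G_{ii}$. The derivatives in $\delta$ satisfy*
$$0\le\delta s'\le s,\qquad |\delta G_{ii}'|\le2G_{ii}.$$

**Proof.** The first two claims follow from $He=\kappa$. The $i$th column $z$ of $G$ has $(Hz)_j=0$ for $j\ne i$, so by (6) its maximum is at $i$.

Differentiating (3) gives $Ms'=e-s$, and $0\le\delta(e-s)\le Ms$ by (4). Thus $0\le\delta s'\le s$. Next, $M'=I+b(s',\cdot)+b(\cdot,s')\ge0$ satisfies $\delta M's\le\delta s+2b(s,s)\le2Ms$. Since $G_{ii}=(M^{-1})_{ii}$,
$$|\delta G'_{ii}|=\delta(GS^{-1}M'SG)_{ii}\le G_{ii}\,(GS^{-1}\delta M's)_i\le2G_{ii}.\qquad\square$$

Edge weights $f\ge0$ form a *circulation* if inflow equals outflow at each vertex. Parallel edges are allowed.

**Lemma 2.** *If $f$ is a circulation, the entries of $\Delta_fh$ sum to zero, and $f_{ij}|h_i-h_j|\le\|\Delta_fh\|_1$ on every edge.*

**Proof.** For any function $\Phi$ we have $\sum f_{ij}(\Phi(h_j)-\Phi(h_i))=0$. Taking $\Phi$ to be the identity gives the first claim. Now fix an edge, let $c$ be the mean of $h$ at its two ends, and take $\Phi(t)=|t-c|$ and $\phi(t)=\operatorname{sign}(t-c)$. Then
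$$\sum_i\phi(h_i)(\Delta_fh)_i=\sum f_{ij}\big[\Phi(h_j)-\Phi(h_i)-\phi(h_i)(h_j-h_i)\big].$$
Every bracket is nonnegative by convexity, and the bracket of the fixed edge equals $|h_i-h_j|$. $\square$

Add a vertex $0$, and extend vectors $z$ by $z_0=0$. Let $\mathcal E$ consist of the edges $i0$ and the edges $ij$ with $i\ne j$ and $R_{ij}>0$. Put $\omega_{i0}=1$ and $\omega_{ij}=\max(1,G_{ii}\alpha_{ij})$, and define
$$\|z\|=\max_{ij\in\mathcal E}\omega_{ij}|z_i-z_j|,\qquad [r]=\max_iG_{ii}|r_i|. \tag{7}$$
Both norms depend on $\delta$. Note that $\|z\|_\infty\le\|z\|$ and $[\kappa]\le1$.

**Theorem 1.** *For every equation (2) and every $\delta>0$,*
$$[Hz]\le n\|z\|,\qquad \|H^{-1}r\|\le10n^2[r].$$

**Proof.** The first bound follows from (6), since $w_{ij}\le\alpha_{ij}$.

For the second, put $\pi^T=e^TG$, so that $G_{ii}\le\pi_i\le nG_{ii}$. Since $\pi^TH=e^T$, the weights
$$f_{ij}=\pi_iw_{ij},\qquad f_{i0}=\pi_i\kappa_i,\qquad f_{0i}=1 \tag{8}$$
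form a circulation. If $Hz=r$, then $(\Delta_fz)_i=\pi_ir_i$ for $i\ge1$, so $\|\Delta_fz\|_1\le2n^2[r]$. By Lemma 2, both $|z_i|$ and $f_{ij}|z_i-z_j|$ are at most $2n^2[r]$. Finally, $\alpha_{ij}\le w_{ij}+2\kappa_i$ gives $\omega_{ij}\le f_{ij}+2$. Theorem 1 is proved.

The next lemma says how small $\delta$ must be. Part (b) is essentially [7, Theorem 3.12], and the other parts use similar ideas.

**Lemma 3.** *Let $0<\delta\le1$ and $\sigma(\delta)=\min_is_i(\delta)$.*

(a) *For equation (1), if $0<\varepsilon\le1/2$ and $\delta\le\varepsilon\sigma(\delta)^2/16$, then $s(\delta)\le\exp(\varepsilon/4)s^*$.*

(b) *Every nonzero $s_i^*$ is at least $2^{-O(L)}$.*

(c) *If the graph of $R$ is strongly connected and $s^*=0$, then $s(\delta)\le2^{O(L)}\sqrt\delta\,e$.*

(d) *If $s^*>0$, then $s(\delta)\le(1+2^{O(L)}\delta)s^*$.*

**Proof.** (a) We have $b(s,s)\ge\sigma Rs/2$ and $Rs\ge s-\delta e$. So (4) gives $Ms\ge\sigma s/2$, and hence $s'\le M^{-1}s/\sigma\le2s/\sigma^2$. Thus $(\sigma^2)'\le4$ almost everywhere, and $\sigma^2\ge\sigma(\delta)^2/2$ on $(0,\delta]$. Integration gives $\log(s_i(\delta)/s_i^*)\le4\delta/\sigma(\delta)^2\le\varepsilon/4$.

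The remaining parts use two facts. First, $s_j+s_k-s_js_k\ge(s_j+s_k)/2$, so (3) gives
$$s(\delta)\ge g/2+Rs(\delta)/4\qquad(0\le\delta\le1). \tag{9}$$
The product of the numbers $R_{ij}/4$ along a simple path is at least $2^{-O(L)}$.

Second, the spectral radius $\rho$ of $R$ satisfies $\rho=1$ or $|\rho-1|\ge2^{-O(L)}$. Indeed, after clearing denominators row by row, $\det((1+y)I-R)$ is an integer polynomial with coefficients at most $2^{O(L)}$.

(b) Among the strongly connected classes reachable from $i$ on which $s^*\neq0$, take a last one. By (9) it suffices to bound $\max s^*$ on this class. Substituting $x_j=1$ outside it, we may assume that it is the whole system. Then $s^*>0$.

If $g\ne0$, apply (9). Otherwise let $u>0$ be a left Perron vector, so that
$$(\rho-1)u^Ts^*=u^Tb(s^*,s^*)\le\rho\,u^Ts^*\max s^*.$$
If $\rho>1$, this gives the bound. If not, then $\rho=1$ and $b=0$. In that case $A$ is stochastic and $s^*=e$.

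(c) Here $g=0$. Also $\rho\le1$, since otherwise $x=e-\tau v$ would satisfy $P(x)\le x$ for a right Perron vector $v$ and small $\tau>0$. With $u$ as above, (3) gives
$$(1-\rho)u^Ts+u^Tb(s,s)\le\delta u^Te.$$
The ratios of entries of $u$ are at most $2^{O(L)}$, and so are those of $s$ by (9). If $b\ne0$, the second term gives the claim. If $b=0$, then $\rho<1$ because $s^*\neq e$, and the first term gives it.

(d) Put $d=s(\delta)-s^*\ge0$. Expansion of (3) gives $(I-P'(x^*))d\le\delta e$. Hence $z=d/s^*$ satisfies
$$z\le Qz+2^{O(L)}\delta e,\qquad Q_{ij}=P'(x^*)_{ij}s_j^*/s_i^*.$$
By (4), $Q$ is substochastic. By (b), its $i$th row has deficiency at least $2^{-O(L)}$ if $g_i>0$ or $P_i$ has a quadratic term. Also $z_i=0$ if $s_i^*=1$.

From every phase, a path in the graph of $A$ leads to a phase of one of these kinds. Otherwise some closed class of other phases would satisfy $s^*=As^*>0$. It would then be stochastic and have $s^*=e$, a contradiction. Along a simple such path, the product of the $Q_{ij}$ is at least $2^{-O(L)}$, since the ratios of $s^*$ telescope. Iterating the inequality $n$ times, and stopping at phases with $s_i^*=1$, gives
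$$\max z\le(1-2^{-O(L)})\max z+n2^{O(L)}\delta.\qquad\square$$

## 3. The modified Newton method

Fix $N\ge1$. Let $\delta_0=4>\delta_1>\dots>\delta_{t_1}=2^{-N}$ be all binary numbers in this range with five significant digits. Then $t_1=O(N)$ and $\delta_{t+1}\ge\frac{15}{16}\delta_t$. For $t>t_1$ put $\delta_t=2^{-N}$. The tolerance at time $t$ will be proportional to
$$\xi_t=2^{-\max(0,\,t-t_1)}.$$
Write $s_t$, $M_t$, $\|\cdot\|_t$ and $[\cdot]_t$ for the objects at $\delta_t$. Starting from an approximation $s^{(0)}$ of $s_t$, one outer step is
$$s^{(j+1)}=s^{(j)}-M_t^{-1}F(s^{(j)},\delta_{t+1}),\qquad j=0,1,\dots, \tag{10}$$
with logarithmically many inner steps and with $M_t^{-1}$ applied approximately.

**Remark 1.** The method of [1] begins with a step in the opposite direction. For a quadratic map $F$ and $h=F'(x)^{-1}F(x)$, one has $F(x+h)=2F(x)+F(x-h)$. So from the second inner step onward, its iterates are those of the usual iteration with a frozen Jacobian.

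By Lemma 1, each norm in (7) varies by a factor less than $2$ on $[\delta_{t+1},\delta_t]$. Also $\delta(\log s)'=H^{-1}(\delta(e-s)/s)$ and $0\le\delta(e-s)/s\le\kappa$. Lemma 1 and Theorem 1 therefore give
$$\tfrac{15}{16}s_t\le s_{t+1}\le s_t,\qquad \|\log(s_{t+1}/s_t)\|_t\le1.3\,n^2\xi_t. \tag{11}$$
We shall often use that $\|v-e\|$ and $\|\log v\|$ differ by at most a factor $\Lambda$ when $\Lambda^{-1}e\le v\le\Lambda e$.

*Conventions.* Let $U=U_0(L+N)$, where $U_0$ is a large absolute constant. Numbers are stored in floating point with $O(\log U)$-bit exponents. They are *short* if their mantissas have $\log^{O(1)}U$ bits.

The symbol $O^*$ hides a fixed power of $U$ that does not depend on the accuracy parameters $\eta$, $\varepsilon$ and $W$ below. The relation $u\approx_\theta v$ means $|\log(u/v)|\le\theta$.

At cost $\tilde O(L+mN)$ we first compute $O(N\log U)$ leading bits of the nonzero entries of $R$, $B$ and $g$. Later steps read only as many of these bits as they need.

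### 3.1. Storage of corrections

Suppose that the weights $\omega$ are known within a factor $O^*(1)$. Ignoring directions, take a maximum spanning tree of $\mathcal E$ for the known values. A vector $z$ is in *tree form* if it is defined by its differences along the edges of such a tree. Its coordinates may be long even when these differences are short.

**Lemma 4.** (a) *If $z$ is in tree form, all differences $z_i-z_j$ with $ij\in\mathcal E$ can be found with errors at most $\varepsilon\|z\|/\omega_{ij}$ at cost $\tilde O(m\log(U/\varepsilon))$.*

(b) *Approximations to the tree differences of any vector $z$, with errors at most $\varepsilon/\omega_{ij}$, define a vector $\tilde z$ with $\|\tilde z-z\|=O^*(\varepsilon)$.*

**Proof.** Every edge on the tree path from $i$ to $j$ has weight at least $\omega_{ij}/O^*(1)$. This gives (b). It also shows that $z_i-z_j$ is a sum of at most $n$ stored numbers, each of size $O^*(\|z\|)/\omega_{ij}$.

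Root the tree, and tabulate the sums over $1,2,4,\dots$ consecutive edges above each vertex, using $O(\log(U/\varepsilon))$ bits. Every tree path is a disjoint union of $O(\log U)$ tabulated pieces, which gives (a). $\square$

### 3.2. Linear systems with arbitrary weights

In the next two lemmas the graph is strongly connected and has $\mu\le U$ edges, with positive short weights $c$. The ratio of the weights is unrestricted.

Let $W=U^{O(1)}$ be a sufficiently large power of $4$. The *level* of an edge is $\lfloor\log_Wc_{ij}\rfloor$. The *$\ell$-clusters* are the components of the undirected graph formed by the edges of level at least $\ell$.

The *$\ell$th window* is the following graph. Its edges are the edges of levels $\ell$ and $\ell-1$ that join different $(\ell+1)$-clusters, and its vertices are the $(\ell+1)$-clusters that these edges meet. Any other edge between different $(\ell+1)$-clusters is called *light*, and it has weight less than $W^{\ell-1}$. We use only levels that contain an edge. The windows have total size $O(\mu)$, and they can be built at cost $\tilde O(\mu)$. Put $\nu=W^{\ell-1/2}$.

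Say that $\lambda>0$ *balances* $c$ if $(\lambda_ic_{ij})$ is a circulation. By the Markov chain tree theorem, $\lambda$ is unique up to scale, and $\lambda_i$ is proportional to the total weight of the spanning trees directed towards $i$. Consequently (compare [13]),
$$c'\approx_\theta c\quad\Longrightarrow\quad c'\text{ is balanced by some }\lambda'\approx_{U\theta}\lambda. \tag{12}$$

**Lemma 5.** *Suppose that $c$ is balanced by an unknown $\lambda$ with $\max\lambda/\min\lambda\le K=O^*(1)$. Given $\varepsilon=U^{-O(1)}$, at cost $\tilde O(\mu)$ we find short numbers $p_i>0$ such that $p_ic_{ij}\approx_\varepsilon f_{ij}$ for some circulation $f$.*

**Proof.** Process the levels in decreasing order, starting with $p=e$. Before level $\ell$, when $J$ levels have been processed, we maintain the following for a suitable $\theta=O^*(W^{-1/2})$.

- In each $(\ell+1)$-cluster, $p$ equals $1$ at some vertex.
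- There are weights $c'\approx_{J\theta}c$ that equal $c$ on all edges between different $(\ell+1)$-clusters.
- There is a vector $q$, constant on $(\ell+1)$-clusters, such that $qp$ balances $c'$.

The algorithm knows only $p$. Initially $c'=c$ and $q=\lambda$. For large $W$, (12) shows that the ratios of entries of $qp$ are at most $2K$. Hence $1/(2K)\le p_i\le2K$, and we may normalize so that $1\le q_i\le2K$.

Let $D$ be the operator $\Delta$ of the window with weights $p_ic_{ij}$, and solve
$$u^T(D+\nu I)=\nu e^T.$$
After division by $\nu$ and rounding, this is a standard system.

Let $f$ be the circulation $(q_ip_ic_{ij})$ on the graph with the $(\ell+1)$-clusters contracted. Only light edges are missing from the window, so $\|q^TD\|_\infty=O^*(W^{\ell-1})$. The entries of $q^T(D+\nu I)$ thus lie in $[\nu/2,3K\nu]$. Since $(D+\nu I)^{-1}\ge0$, the entries of $h=u/q$ lie in $[1/(3K),2]$.

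Extend $h$ by zero outside the window, and let $\bar f$ be $f$ with all edges reversed. The vector $\Delta_{\bar f}h$ differs from $D^Tu=\nu(e-u)$, extended by zero, only through light edges. Hence $\|\Delta_{\bar f}h\|_1=O^*(\nu)$. By Lemma 2, $h$ changes by $O^*(W^{-1/2})$ along each edge of level $\ell$. So whenever $Y$ and $Y_0$ are $(\ell+1)$-clusters in the same $\ell$-cluster,
$$u_Y/u_{Y_0}\approx_{\theta_1}q_Y/q_{Y_0},\qquad\theta_1=O^*(W^{-1/2}).$$
The same holds for these ratios computed with error $1/W$.

In each $\ell$-cluster let $Y_0$ be the $(\ell+1)$-cluster with the most vertices. On every other $Y$, multiply $p$ by the computed ratio $u_Y/u_{Y_0}$. Call the result $p^+$. Then $qp\approx_{\theta_1}\hat qp^+$ for a vector $\hat q$ that is constant on $\ell$-clusters.

Apply (12) to the graph with the $\ell$-clusters contracted. It gives $q^+\approx_{U\theta_1}\hat q$, constant on $\ell$-clusters, such that the flow $\psi_{ij}=q_i^+p_i^+c'_{ij}$ has zero net outflow from each $\ell$-cluster. This flow is within relative error $O^*(\theta_1)$ of the circulation $(q_ip_ic'_{ij})$.

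Take a maximum spanning tree for $c$. Deleting a tree edge $ij$ defines a cut, in which $ij$ is a heaviest edge. The net flow of $\psi$ across the cut is therefore $O^*(\theta_1)\psi_{ij}$. It is zero if $ij$ joins different $\ell$-clusters, because each side is then a union of $\ell$-clusters. Cancel each such net flow by changing $\psi$ on the corresponding tree edge. The result is a circulation. This amounts to changing $c'$ by a relative amount $O^*(\theta_1)$, only inside $\ell$-clusters, so the invariant is restored.

At the end there is one cluster. Then $p$ balances $c'$, and $c'\approx_{U\theta}c$ with $U\theta\le\varepsilon$ for large $W$. Each $p_i$ changes only when its cluster at least doubles, so $p$ stays short and the cost is as stated. $\square$

**Lemma 6.** *For each $\varepsilon=U^{-O(1)}$ there is $\varepsilon'=U^{-O(1)}$ with the following property. Let $c\approx_{\varepsilon'}f$ for a circulation $f$. Let $r$ consist of short fixed-point numbers with $\sum r_i=0$ and $\|r\|_1\le1$, and let $\Delta_fh^*=r$. From $c$ and $r$ we find all numbers $f_{ij}(h^*_i-h^*_j)$ with absolute error $\varepsilon$ at cost $\tilde O(\mu)$.*

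**Proof.** Now process the levels in increasing order. We store fixed-point numbers $d_{ij}$ and $\tilde r_i$, initially $0$ and $r_i$, and put $\varphi_i=\tilde r_i-\sum_jd_{ij}$. Before level $\ell$, when $J$ levels have been processed, we maintain the following for a suitable $\theta=O^*(W^{-1/4})$.

- The sum of $\varphi$ over each $\ell$-cluster is exactly zero.
- Some vector $h$, constant on $\ell$-clusters, satisfies
$$\|\tilde r-r\|_1+\sum|d_{ij}-f_{ij}(h_i-h_j)|\le J\theta\le1.$$

Initially there is one cluster and $h=0$. On the graph with the $\ell$-clusters contracted, the invariant gives $\|\Delta_fh\|_1\le2$. By Lemma 2, $|d_{ij}|\le3$, so $\|\varphi\|_1=O(U)$ at every level.

Let $D$ be the operator $\Delta$ of the window with weights $f$, and let $\bar\varphi$ list the sums of $\varphi$ over the vertices of the window. Consider
$$(D+\nu I)u=\bar\varphi.$$
Inflow and outflow in the window differ by $O^*(W^{\ell-1})\le\nu$ at each vertex. Multiplying the equation by $u^T$ therefore gives
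$$\mathcal Q:=\sum_{\rm window}f_{ij}(u_i-u_j)^2+\nu\|u\|_2^2\le2u^T\bar\varphi.$$
The vector $\bar\varphi$ sums to zero on each $\ell$-cluster, and the parts of that cluster are connected by edges of level $\ell$. Hence $u^T\bar\varphi=O^*((\mathcal Q/W^\ell)^{1/2})$. It follows that
$$\mathcal Q=O^*(W^{-\ell}),\qquad \nu\|u\|_\infty\le(\nu\mathcal Q)^{1/2}=O^*(W^{-1/4}).$$

Extend $u$ by zero and add it to $h$. On each window edge, add $f_{ij}(u_i-u_j)$ to $d_{ij}$. The unrecorded changes on light edges total $O^*(W^{-1/4})$.

The sum of $\varphi$ over a window vertex $Y$ is now $\nu u_Y$. Make it zero by changing $\tilde r$ at one vertex of $Y$. An $(\ell+1)$-cluster outside the window is itself an $\ell$-cluster, so its sum is already zero.

In the actual computation we use $c$ in place of $f$, with $\varepsilon'=W^{-5}$, and obtain $\nu u$ from a standard system with error $O^*(W^{-3})$. Since $f_{ij}/\nu=O(W^{3/2})$, each increment of $d$ is found with error $O^*(W^{-1})$. The change of $\tilde r$ absorbs these errors too, so the invariant is restored.

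Order the vertices so that all clusters are intervals. A balanced search tree then supplies each cluster sum and each update at cost $\tilde O(1)$.

At the end the clusters are single vertices, so $\varphi=0$ and $\|\Delta_f(h-h^*)\|_1\le U\theta$. By Lemma 2, the numbers $d_{ij}$ have errors at most $2U\theta\le\varepsilon$. $\square$

From now on $\eta=U^{-C_0}$, where $C_0$ is a sufficiently large constant. A short vector $\pi$ is *admissible at time $t$* if $G_{ii}/8\le\pi_i\le8nG_{ii}$ at $\delta_t$. Together with an approximation of $s_t$, it determines the weights $\omega$ within a factor $O^*(1)$.

**Lemma 7.** *Suppose that we know $s_t$ with relative error $O(\eta)$ and a vector $\pi$ admissible at time $t$. At cost $\tilde O(m)$ we find a vector admissible at time $t+1$. For any short $r$, at the same cost, we find a short tree form $z$ with*
$$\|z-H^{-1}r\|_t=O^*(\eta)[r]_t.$$

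**Proof.** Compute $w_{ij}$ for $ij\in\mathcal E$, $j\neq0$, and compute $\kappa_i$. Replace any result smaller than $\eta/\pi_i$ by that number. The values obtained satisfy
$$G_{ii}|\tilde w_{ij}-w_{ij}|=O^*(\eta)\,\omega_{ij},\qquad G_{ii}|\tilde\kappa_i-\kappa_i|=O^*(\eta). \tag{13}$$
Any operator $\tilde H$ of the form (6) that satisfies (13) has $[(\tilde H-H)z]=O^*(\eta)\|z\|$. By Theorem 1 and the Neumann series,
$$\|(\tilde H^{-1}-H^{-1})r\|=O^*(\eta)[r]. \tag{14}$$
Taking for $r$ a coordinate vector gives $(\tilde H^{-1})_{ii}=(1+O^*(\eta))G_{ii}$.

Put $c_{ij}=\pi_i\tilde w_{ij}$, $c_{i0}=\pi_i\tilde\kappa_i$ and $c_{0i}=1$. As in (8), these weights are balanced by $\lambda_0=1$ and $\lambda_i=(e^T\tilde H^{-1})_i/\pi_i$, and the ratios of these numbers are $O^*(1)$. Apply Lemma 5, with accuracy better than $\eta$ and sufficient for Lemma 6 with $\varepsilon=\eta^2$. Normalize $p_0=1$, and put $\pi_i^+=p_i\pi_i$.

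For the resulting circulation $f$, the operator $(\hat Hz)_i=(\Delta_fz)_i/\pi_i^+$ again satisfies (13). Moreover, $((\pi^+)^T\hat H)_i=f_{0i}=1+O(\eta)$. Hence $G_{ii}/2\le\pi_i^+\le2nG_{ii}$, and a rounding of $\pi^+$ is admissible at time $t+1$.

Finally, (13), the cutoff $\eta/\pi_i$ and the inequality $\omega_{ij}\le G_{ii}w_{ij}+2$ give $f_{ij}\ge\eta\,\omega_{ij}/O^*(1)$ on $\mathcal E$. Take the right-hand side $\pi^+r$, scale it by a power of two, round it, and complete it at vertex $0$ so that its sum is zero. Lemma 6 then gives the differences of $\hat H^{-1}r$ with errors $O^*(\eta)[r]/\omega_{ij}$. Lemma 4(b) and (14) finish the proof. $\square$

### 3.3. The iteration

The iterates are not written out in full. We work with partial descriptions of them.

**Definition 2.** A positive vector $s$ has *radius $\theta$ at time $t$* if $\|\log(s/s_t)\|_t\le\theta\xi_t$. It is *good* if it has radius $2\eta$. An *$\varepsilon$-description* of a good vector $s$ consists of approximations to the $s_i$ with relative error $\varepsilon$, and a vector $\tilde r$ with
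$$[\tilde r-r(s,\delta_t)]_t\le\varepsilon\xi_t.$$

Identity (5), based at $s_t$, shows that a good vector satisfies
$$[r(s,\delta_t)]_t=O^*(\eta)\,\xi_t. \tag{15}$$
So an $\varepsilon$-description needs only $O(\log(U/\varepsilon))$ bits per entry.

**Lemma 8.** *Let $s$ be good at time $t$, and let $T\ge1$. Let $y$ be in tree form at time $t$, with $2^{-T}e\le e+y\le2^Te$ and $\|y\|_t\le U^{4T}\xi_t$. From an $\varepsilon$-description of $s$, at cost $\tilde O(m(T+\log(1/\varepsilon)))$, we compute $\hat s=s(e+y)$ with relative error $U^{C_1T}\varepsilon$. At the same cost we compute $r(\hat s,\delta_{t+T})$ with error $U^{C_1T}\varepsilon\,\xi_{t+T}$ in the norm $[\cdot]_{t+T}$. The constant $C_1$ is absolute.*

**Proof.** Obtain the numbers $y_i$ and $y_i-y_j$ from Lemma 4(a), and evaluate the right side of (5) term by term. At a good vector,
$$G_{ii}\alpha_{ij}\le2\omega_{ij}\quad(j\ne i),\qquad G_{ii}\Big(\gamma_i+\sum_{j,k}\beta_{ijk}\Big)\le2.$$
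The last term of (5) vanishes unless $t<t_1$. In that case $\xi_t=1$, and both $\delta_t$ and $\delta_t/s_i$ are at most $2\gamma_i$.

With (15), every product in (5) therefore has size at most $U^{O(T)}\xi_t/G_{ii}$, and it is computed with error at most $U^{O(T)}\varepsilon\xi_t/G_{ii}$. Division by $1+y_i$ and the passage from time $t$ to time $t+T$ lose a further factor $U^{O(T)}$. The claim for $\hat s$ follows from $1+y_i\ge2^{-T}$. $\square$

**Lemma 9.** *Let $C$ be a sufficiently large constant. Suppose that we have a $U^{-C}$-description of a vector $s$ that is good at time $t$, and an admissible $\pi$. At cost $\tilde O(m)$ we find a short tree form $y$ such that $s(e+y)$ has radius $\eta$ at time $t+1$, together with a vector admissible at time $t+1$.*

**Proof.** All norms are taken at time $t$ unless marked otherwise. Put
$$E(y)=F(s(e+y),\delta_{t+1})/s,\qquad y^*=s_{t+1}/s-e,$$
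so that $E(y^*)=0$. Starting from $y=0$, repeat $y\leftarrow y-H^{-1}E(y)$, using Lemma 8 for $E$ and Lemma 7 for $H^{-1}$. This is the implementation of (10).

Introduce the norm
$$|||z|||=\max\big(\|z\|_\infty,\ \|z\|/(30n^2)\big).$$
We have $|||y^*|||\le\xi_t/15$. This follows from (11) if $t<t_1$, and from $s_{t+1}=s_t$ otherwise.

Suppose that $z=y-y^*$ satisfies $|||z|||\le\xi_t/15$, as it does at the start. Then Lemma 8 applies with $T=1$, and $\bar y=(y+y^*)/2$ has $\|\bar y\|_\infty\le1/8$. Since $E$ is quadratic, $E(y)=E'(\bar y)z$. Differentiation of (5) gives $E'(\bar y)=H+V+Z$, where
$$(Vz)_i=\sum_{j,k}\beta_{ijk}(z_j\bar y_k+\bar y_jz_k)-(\delta_t-\delta_{t+1})z_i,$$
with $\beta$ evaluated at $s_t$.

The operator $Z$ contains the residual of $s$ and the changes in $\alpha,\beta,\gamma$ between $s_t$ and $s$. These changes have relative size $O(\eta)$, so by (15), $[Zz]=O^*(\eta)\|z\|$.

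Because $\kappa_i\ge\delta_t+\sum_{j,k}\beta_{ijk}$, we have $|Vz|\le\frac14\|z\|_\infty\kappa$ componentwise. From $G\kappa=e$ and Theorem 1 we obtain
$$|||H^{-1}Vz|||\le\tfrac14|||z|||.$$
Including $Z$, the errors of Lemmas 7 and 8, and rounding, the next error satisfies
$$|||z^+|||\le\big(\tfrac14+O^*(\eta)\big)|||z|||+O^*(U^{-C})\xi_t\le\tfrac13|||z|||+O^*(U^{-C})\xi_t.$$
So the assumption on $z$ persists, and after $O(\log U)$ steps $\|z\|=O^*(U^{-C})\xi_t$.

Finally, $s(e+y)/s_{t+1}=e+z/(e+y^*)$. Since $\|y^*\|\le2n^2$ and $\|y^*\|_\infty\le1/15$, the logarithm of this vector has norm $O^*(\|z\|)$ at time $t+1$. For large $C$ this is at most $\eta\xi_{t+1}$. $\square$

**Theorem 2.** *For every equation (2) with rational coefficients and every integer $N\ge1$, the vector $s(2^{-N})$ can be computed with componentwise relative error $2^{-N}$ at cost $\tilde O(L+mN)$.*

**Proof.** Fix $C\ge C_1+1$ as in Lemma 9. For $T$ a power of two we construct a procedure $\mathrm{Advance}(t,T)$.

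- Its input is a $U^{-CT}$-description of a vector $s$ that is good at time $t$, and an admissible $\pi$.
- Its output is a tree form $y$ at time $t$, with $\tilde O(T)$ bits per edge, such that $s(e+y)$ has radius $(2-1/T)\eta$ at time $t+T$. It also returns a vector admissible at time $t+T$.

Any such output meets the conditions of Lemma 8. Indeed, (11) gives $2^{-T}e\le e+y\le2^Te$. The triangle inequality and the factor $2$ between consecutive norms give $\|\log(e+y)\|_t\le3n^22^T\xi_t$. Hence $\|y\|_t\le U^{4T}\xi_t$.

For $T=1$ use Lemma 9. For $T>1$ do the following.

1. Round the input to a $U^{-CT/2}$-description and call $\mathrm{Advance}(t,T/2)$. Let $y'$ be the result.
2. Apply Lemma 8 to $y'$ and the *unrounded* input. Since $C\ge C_1+1$, this yields a $U^{-CT/2}$-description of $s(e+y')$, which is good at time $t+T/2$.
3. Call $\mathrm{Advance}(t+T/2,T/2)$ on this description. Let $y''$ be the result.
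4. Put $e+y=(e+y')(e+y'')$ and round $y$ to a tree form at time $t$.

In step 4 we use Lemma 4 and the identity
$$y_i-y_j=(1+y'_i)(y''_i-y''_j)+(1+y''_j)(y'_i-y'_j).$$
All the norms, tolerances and multipliers involved vary by factors $U^{O(T)}$. So $O(T\log U)$ bits make the rounding error in $\log(e+y)$ at most $\eta\xi_{t+T}/T$ in the norm at time $t+T$. The radius before rounding is $(2-2/T)\eta$, so afterwards it is $(2-1/T)\eta$, as required.

The cost satisfies
$$\mathcal C(1)=\tilde O(m),\qquad \mathcal C(T)=2\,\mathcal C(T/2)+\tilde O(mT).$$
Therefore $\mathcal C(T)=\tilde O(mT)$.

It remains to start the process. At $\delta_0=4$, the map $P/5$ is a contraction of $[0,1]^n$ with factor $2/5$. Moreover $s_0\ge\frac45e$, $1/5\le G_{ii}\le1/3$, and all weights $\omega$ equal $1$. So $\pi=e$ is admissible, and $O(\log U)$ rounded functional iterations give a short good vector. We evaluate its residual directly to $O(N\log U)$ bits.

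Call $\mathrm{Advance}(0,T)$ with the least power of two $T\ge t_1+N$. The resulting vector approximates $s(2^{-N})$ with relative error $O(\eta)2^{-N}$. Lemma 4(a) produces its coordinates to this accuracy at cost $\tilde O(mN)$. Theorem 2 is proved.

**Theorem 3.** *Let (1) have rational coefficients and $\sigma=\min_is_i^*>0$. For $0<\varepsilon\le1/2$, the vector $s^*$ can be computed with componentwise relative error $\varepsilon$ at cost*
$$\tilde O\Big(L+m\log\frac1{\sigma\varepsilon}\Big).$$
*The value of $\sigma$ need not be known.*

**Proof.** Apply Theorem 2 with $N=8,16,32,\dots$. Stop when the smallest computed component $\tilde\sigma$ satisfies $2^{-N}\le\varepsilon\tilde\sigma^2/32$. Lemma 3(a) then gives the required accuracy. Since $s(\delta)\ge s^*$, the test succeeds as soon as $2^{-N}\le\varepsilon\sigma^2/64$. Theorem 3 is proved.

**Theorem 4.** *For every equation (2) with rational coefficients and every $k\ge1$, at cost $\tilde O(m(L+k))$ we determine exactly which $s_i^*$ vanish, and we compute the others with relative error $2^{-k}$. In particular, $x^*$ is obtained with absolute error $2^{-k}$.*

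**Proof.** Visit the strongly connected classes of the graph of $R$, each after all classes that it can reach. If an edge leads from the current class to a phase with positive survival probability, then $s^*>0$ on the class by (9).

Otherwise substitute $x_j=1$ outside the class, and apply Theorem 2 to the resulting system with $N$ a sufficiently large multiple of $L$. By Lemma 3(b, c) and the inequality $s(\delta)\ge s^*$, the result shows whether $s^*$ vanishes on the class. Summed over all classes, the cost is $\tilde O(mL)$.

Now substitute $x_j=1$ for all phases with $s_j^*=0$. The remaining system has length $O(L)$ and positive survival probabilities. By Lemma 3(d), one more application of Theorem 2 with $N=O(L)+k$ gives the claim. Theorem 4 is proved.

**Remark 2.** Every standard system that occurs has size $O(m)$. If systems of size $\mu$ can be solved with $\tilde O(\mu^\vartheta)$ bit operations, where $\vartheta\ge1$, then Theorems 2–4 hold for bit operations alone, with $m^\vartheta$ in place of $m$. We do not give a rounding analysis of the solver in [10].

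**Remark 3.** If $B=0$, then $x^*$ consists of absorption probabilities of a finite Markov chain. These are rational, with denominators at most $2^{O(L)}$. Theorem 4 and fast continued fraction expansion [16] give them exactly at cost $\tilde O(mL)$, however ill conditioned the chain is.

## 4. Examples

We report no numerical experiments. The two examples indicate how much room for improvement remains.

**Example 1.** Take $n$ independent equations $x_i=1-p_i+p_ix_i^2$, with $k$-bit numbers $p_i\in[2/3,3/4]$. Then $s_i^*=2-1/p_i\ge1/2$ and $m=2n$. The first $k$ digits of the solution carry $\Omega(mk)$ bits of information about the input. So in the worst case, the term $m\log(1/\varepsilon)$ in Theorem 3 is optimal up to logarithmic factors.

**Example 2.** Consider a Markov chain of length $L$ bits that is surely absorbed in one of two states, *win* and *lose*. Let $p$ be the probability of winning from state $1$. Let an individual follow the chain, die at *lose*, and split into two individuals in state $1$ at *win*. Then $s_1^*>0$ exactly when $p>1/2$, and in that case $s_1^*\ge2^{-O(L)}$.

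As in the slow examples of [6], append the equations
$$u_j=\tfrac12u_{j-1}+\tfrac12u_j^2,\qquad u_0=x_1.$$
Each of them replaces the survival probability by its square root. After $O(\log L)$ of them, the last survival probability is either $0$ or greater than $3/4$.

Thus computing $x^*$ with error $1/4$ is at least as hard as comparing an absorption probability with $1/2$ exactly. A subquadratic bound in Theorem 4 for constant $k$ would give one for this exact comparison as well. This is a reduction, not an unconditional lower bound.

## 5. Conclusion

In the norms (7), the Jacobian of the extinction equation with killing parameter $\delta>0$ has condition number at most $10n^3$, whatever the coefficients are. This allows a modified Newton method to work with short corrections and well conditioned sparse systems. In the cost model of Definition 1, it solves the equation with $\delta=2^{-N}$ for about the price of one evaluation to $N$ digits. It also gives $O(L)$ digits of the minimal solution of every rational equation (2) at nearly quadratic cost. The logarithmic factors are large, and practical efficiency remains to be studied.
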